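# Borrowing without Selecting: Finite-Sample Validity and Oracle Power in Hybrid Controlled Trials with Hidden Bias

Claude

*Autonomous unpublished manuscript*

## Abstract

Selective borrowing tries to separate unbiased external controls from biased ones. It can lose power when the bias matters but cannot be seen in individual patients, and this loss is usually regarded as unavoidable. We show that, when biases are additive and independent of the outcomes, no separation is needed. Let the bias law belong to any analytic finite-dimensional model in which some external controls are unbiased, and leave the outcome distribution unrestricted. We construct a confidence bound for the average effect on the treated that is valid in finite samples. For every light-tailed outcome distribution and almost every bias law in the model, the control mean is recovered at the root-$N$ rate of the external sample. With enough external data, the bound matches that of an oracle who knows the control distribution, even if the randomized control arm grows arbitrarily slowly. The method reads the bias law from the complex zeros of the external moment generating function. We also find a sharp threshold. Suppose that a fraction $\rho\in[0.042,0.958]$ of Gaussian external outcomes is shifted by $b$ standard deviations, and that the trial has $n$ patients. Oracle power is attainable when $b^2\log(N/n)$ exceeds $\pi^2+\operatorname{logit}^2\rho$. Below this value, no valid test asymptotically improves on the trial alone.

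## 1 Introduction

A hybrid controlled trial supplements a small randomized controlled trial (RCT) with external controls (ECs), in the hope of assigning fewer patients to control (Pocock, 1976). Some assumption on the ECs is needed for this to work. In the one-sided Gaussian problem, a test that is valid under every external bias cannot be more powerful than the RCT-only test (Kopp-Schneider et al., 2020).

Zhu, Yang and Wang (2025) start from the premise that some ECs are unbiased and others are not. They screen each EC with a conformal $p$-value and calibrate the resulting statistic by a Fisher randomization test (FRT). In their simulations, a random half of the ECs receives an additive bias. Power improves when this bias is absent or large, and falls below that of the RCT-only test at intermediate values. They identify non-negligible but hard-to-detect bias as the most difficult case. This raises the question of what their premise is worth when the biased patients cannot be recognized.

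We show that it can be worth as much as knowing the control distribution. Suppose half of the ECs are shifted by $b$. Whatever a patient's unbiased outcome $y$ may be, $\cos(\pi y/b)$ and $\cos\{\pi(y+b)/b\}$ cancel, and so do the sines. The characteristic function of the external outcomes therefore vanishes at $\pi/b$, for every outcome distribution. More generally, every complex zero of the moment generating function (MGF) of the bias is a zero of the external MGF. These zeros can be located from the ECs alone. The randomized controls are needed only to decide which zeros belong to the bias and which ECs form the unbiased class.

We call the resulting procedure Zero-Calibrated Borrowing (ZCB) and prove three results.

(i) ZCB is valid in finite samples for the average effect on the treated. It needs no moment, shape or smoothness condition on the outcomes, and no lower bound on the size of the bias (Theorem 3.2).

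(ii) For every light-tailed outcome distribution and almost every bias law, the bias law is estimated at the external rate using a bounded number of randomized controls (Theorem 3.1). ZCB is then asymptotically equivalent to the oracle (Theorem 3.3).

(iii) In the two-class model, the value of the ECs jumps from nothing to the full oracle gain at an explicit bias size (Theorem 4.1). At that size, biased and unbiased patients are asymptotically indistinguishable one by one.

In summary, the usual picture of adaptive borrowing is reversed. Pretest estimators gain near exact exchangeability, a null set of parameters, as the Hodges estimator does (Le Cam, 1953). Here valid inference gains almost everywhere, and exact exchangeability is a point where it cannot gain (Proposition 4.2). The price is a model for the bias, which the FRT does not need.

### 1.1 Related work

**Hybrid controlled trials** are reviewed by Zhu et al. (2026). The costs of adapting to an unknown mean bias are studied by Chen et al. (2021), Oberst et al. (2022) and Yang et al. (2023). Under a known bound on the discrepancy, borrowing is useful only if the bound is small relative to the effect (Kimura and Tamano, 2026). Gao et al. (2025) and Zhu et al. (2025) select individual ECs. Alt et al. (2024) model the ECs by latent classes with parametric outcome distributions, and Chen (2026) obtains auxiliary-sample rates for certain parameters of parametric models. We leave the outcome distribution unrestricted and require neither small nor individually detectable bias.

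**Location mixtures with an unknown component** are usually identified through symmetry (Bordes et al., 2006; Hunter et al., 2007) or serial dependence (Gassiat and Rousseau, 2016). We assume neither. Our two-class example is the nonresponder model of Good (1979) and Boos and Brownie (1991). We are not aware of an earlier result attaining the rate of the mixed sample in that model when the pure sample is small.

**Zeros of transforms** have long been used in signal processing to identify a parametric blur (Cannon, 1976) and to separate convolution factors (Lane and Bates, 1987). The basic idea of our test is theirs. Analyticity also underlies the factorization theory of probability laws (Linnik and Ostrovskii, 1977) and multivariate deconvolution with unknown noise (Gassiat et al., 2022). Our contributions are the distribution-free calibration, the theorem that an atom at zero makes the zeros informative in every analytic model, and the sharp threshold.

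## 2 Hidden bias framework

### 2.1 Preliminaries

Let $\mathcal T$, $\mathcal C$ and $\mathcal E$ index the $n_1$ treated patients, the $n_0$ randomized controls and the $N$ ECs, and let $n=n_0+n_1$. We condition on the assignment. We observe $Y_i=Y_i(1)$ in $\mathcal T$ and $Y_i=Y_i(0)$ in $\mathcal C$. The estimand is
$$\tau_{\mathcal T}=n_1^{-1}\sum_{i\in\mathcal T}\{Y_i(1)-Y_i(0)\}.$$
It vanishes under Fisher's sharp null, and individual effects are unrestricted. For a law $G$, write $M_G(z)=\int e^{zy}G(dy)$, $z\in\mathbb C$. We call $G$ *light-tailed* if this integral converges absolutely for all $z$.

**Assumption 2.1 (Additive hidden bias).** (i) $Y_i(0)\sim P$ for $i\in\mathcal T\cup\mathcal C$. (ii) $Y_j=Y_j^\circ+B_j$ for $j\in\mathcal E$, where $Y_j^\circ\sim P$ and $B_j\sim G$. (iii) All the $Y_i(0)$, $Y_j^\circ$ and $B_j$ are independent. (iv) $G$ belongs to a prespecified class $\mathcal G$ of light-tailed laws.

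The law $P$ is arbitrary, and the ECs have law $Q=P*G$. Validity will use only Assumption 2.1. The next assumption is used for power.

**Assumption 2.2 (Analytic model with some unbiased ECs).** There is a homeomorphism $\theta\mapsto G_\theta$ from a connected open set $\Theta\subset\mathbb R^d$ onto a relatively open subset of $\mathcal G$, in the weak topology, such that:

(i) $G_\theta(\{0\})>0$ for all $\theta$;

(ii) each point of $\Theta$ has a complex neighborhood $U$ such that $M(\theta,z)=M_{G_\theta}(z)$ extends holomorphically to $U\times\mathbb C$, with $|M(\theta,z)|\le\exp\{C(1+|z|^2)\}$ for some $C$.

One example is the *$k$-class model*, in which $\mathcal G$ consists of all laws with at most $k$ support points, one of them zero. The laws with exactly $k$ points form finitely many families as above. Another is the *spike-and-slab model* $(1-\rho)\delta_0+\rho\,\mathcal N(b,s^2)$ with $0\le\rho<1$ and $s\ge0$, in which each biased EC has its own bias. There $\Theta$ is the part with $\rho>0$ and $s>0$.

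**Remark 2.3 (Covariates).** Any prespecified prediction $m(X)$ may be subtracted from the outcomes. Suppose that the biases are independent of $(X,Y^\circ)$, and that the law of $Y^\circ$ given $X$ agrees with that of $Y(0)$ in the trial. If the sampling odds are known and bounded, retaining ECs with probability proportional to these odds gives Assumption 2.1.

### 2.2 A distribution-free test of the bias law

The identity $M_Q=M_PM_G$ shows that $M_Q$ vanishes wherever $M_G$ does. For the two-class law $G=(1-\rho)\delta_0+\rho\delta_b$ with $b\ne0$ and $0<\rho<1$, the zeros are
$$\zeta_k=\frac{\ell+(2k+1)\pi i}{b},\qquad k\in\mathbb Z,\qquad \ell=\log\frac{1-\rho}{\rho}.\tag{1}$$
Locally, the imaginary part of one zero determines the size of the bias, and its real part then determines the biased fraction.

For a general candidate $G$, let $\zeta$ be a zero of $M_G$ with multiplicity $r+1$ and real part $a$. Let $J$ be the number of distinct zeros of modulus at most $|\zeta|$. Define
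$$T(\zeta)=\frac{\big|\sum_{j\in\mathcal E}Y_j^re^{\zeta Y_j}\big|}{\big\{\sum_{j\in\mathcal E}(1+|Y_j|)^{2r}e^{2aY_j}\big\}^{1/2}},\qquad c_G(\zeta)=J(J+1)\sqrt{V_+V_-},$$
where $V_\pm=\mathbb E_G\{(1+|B|)^{2r}e^{\pm2aB}\}$. For $\iota\in(0,1)$, the candidate passes the *zero test* if
$$T(\zeta)\le c_G(\zeta)/\iota\quad\text{for every zero }\zeta\text{ of }M_G.\tag{2}$$

**Theorem 2.4.** Under Assumption 2.1, the true $G$ satisfies (2) with probability at least $1-\iota$, conditionally on the unbiased outcomes $(Y_j^\circ)_{j\in\mathcal E}$.

As in randomization inference, the outcomes are held fixed. The only randomness used is the unobserved allocation of biases to patients.

## 3 Zero-Calibrated Borrowing

### 3.1 A confidence set for the bias law

The zero test alone leaves some ambiguity. A zero of $M_Q$ may come from $M_P$, and the pairs $(\rho,b)$ and $(1-\rho,-b)$ have the same zeros. The randomized controls resolve this. Let $\hat P$ and $\hat Q$ be the empirical laws in $\mathcal C$ and $\mathcal E$, let $\|\cdot\|$ be the Kolmogorov distance, and put $\epsilon_m=\{\log(2/\iota)/(2m)\}^{1/2}$. Define
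$$\hat{\mathcal G}=\big\{G\in\mathcal G:\ (2)\text{ holds and }\|\hat Q-\hat P*G\|\le\epsilon_N+\epsilon_{n_0}\big\}.$$
Convolution contracts the Kolmogorov distance. Theorem 2.4 and the Dvoretzky–Kiefer–Wolfowitz (DKW) inequality, $\mathbb P(\|\hat P-P\|>x)\le2e^{-2n_0x^2}$ (Massart, 1990), therefore give
$$\mathbb P(G\in\hat{\mathcal G})\ge1-3\iota.\tag{3}$$

**Theorem 3.1.** Suppose Assumptions 2.1 and 2.2 hold and $P$ is light-tailed. There is a Lebesgue-null set $\Theta_P\subset\Theta$ with the following property. If $G=G_\theta$ with $\theta\notin\Theta_P$, then for every $\eta>0$ there is $C=C(P,\mathcal G,\theta,\eta)$ such that
$$\mathbb P\left[\hat{\mathcal G}\subset\Big\{G_{\theta'}:|\theta'-\theta|\le\frac{C}{\iota\sqrt N}\Big\}\right]\ge1-\eta\qquad\text{whenever }\min(n_0,N)\ge C\log(2/\iota).$$

Let $\beta_G$ be the mean of $G$. For any $G'\in\hat{\mathcal G}$, the estimator $\bar Y_{\mathcal E}-\beta_{G'}$ of the control mean has error of order $N^{-1/2}$. The required number of randomized controls does not grow with $N$.

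The atom at zero is what makes this possible. If $\mathcal G$ were closed under translations, shifting $P$ and $G$ in opposite directions would leave $Q$ unchanged, and only the RCT could locate the control mean.

### 3.2 Finite-sample inference for the average effect

Fix $\alpha\le1/2$ and a cutoff $K>0$. Let $s_{\mathcal E}^2$ be the unbiased sample variance of the ECs, and let $\xi_\alpha=\Phi^{-1}(1-\alpha)$. We take the least favorable bound over $\hat{\mathcal G}$, following Berger and Boos (1994).

**Algorithm 1 (ZCB).**

1. Set $\alpha'=\alpha-7\iota-n_1/(n_1+N)$ and compute $\hat{\mathcal G}$.
2. For $G\in\hat{\mathcal G}$, set
$$H_G=4K+(\mathbb E_G|B-\beta_G|^4)^{1/4},\qquad \hat s_G^2=\Big\{s_{\mathcal E}^2-\operatorname{Var}_G(B)+\frac{H_G^2}{\sqrt{N\iota}}\Big\}_+ .$$
3. If $\max_{j\in\mathcal E}|Y_j|>K$ or $N\,G(|B|>K)>\iota$, set $L_G=-\infty$. Otherwise set
$$L_G=\bar Y_{\mathcal T}-\bar Y_{\mathcal E}+\beta_G-\frac{\xi_{\alpha'}\hat s_G}{\sqrt{n_1}}-\frac{H_G}{\sqrt{N\iota}}-\frac{2K}{\iota^{3/2}n_1}.$$
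4. Return $L=\inf_{G\in\hat{\mathcal G}}L_G$, with $L=-\infty$ if $\hat{\mathcal G}$ is empty.

**Theorem 3.2.** Under Assumption 2.1, if $N\ge3$ and $\alpha'>0$, then $\mathbb P(\tau_{\mathcal T}\ge L)\ge1-\alpha$ for every $P$ and every $G\in\mathcal G$.

In particular, rejecting when $L>0$ is a level-$\alpha$ test of the sharp null. Upper bounds follow by changing signs.

**Theorem 3.3.** In the setting of Theorem 3.1, let $\theta\notin\Theta_P$, and let $\mu$ and $\sigma^2$ be the mean and variance of $P$. Take $K=\log N$ and $1/\log N\le\iota\to0$. If
$$\frac{n_0}{\log(1/\iota)}\to\infty,\qquad\frac{n_1}{\log^5N}\to\infty,\qquad\frac{n_1\log^3N}{N}\to0,$$
then
$$L=\bar Y_{\mathcal T}-\mu-\frac{\xi_\alpha\sigma}{\sqrt{n_1}}+o_{\mathbb P}(n_1^{-1/2}).\tag{4}$$

The leading terms are the normal bound of an oracle who knows $P$. The corresponding RCT-only margin is $\xi_\alpha\sigma(1/n_1+1/n_0)^{1/2}$, which is larger by the factor $(1+n_1/n_0)^{1/2}$. Since $\iota$ may decrease arbitrarily slowly, $n_0$ may diverge arbitrarily slowly, and this factor is unbounded.

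## 4 Power analysis

We now ask how small the bias may be. Consider $P=\mathcal N(0,1)$ and $Y_i(1)=Y_i(0)+h/\sqrt n$ with $h>0$. Let $n_1/n\to\lambda\in(0,1)$ and $N=\lceil n^\gamma\rceil$ for a fixed $\gamma>1$. The analyst does not know that $P$ is Gaussian. Call a test *valid* if it has level $\alpha$ under the sharp null for every compactly supported $P$ and every $G\in\mathcal G$. The two benchmarks are
$$\psi_{\rm RCT}=\Phi\big(h\sqrt{\lambda(1-\lambda)}-\xi_\alpha\big),\qquad\psi_{\rm oracle}=\Phi\big(h\sqrt\lambda-\xi_\alpha\big).$$
The FRT based on the RCT-only difference in means attains the first (Hoeffding, 1952).

**Theorem 4.1.** Let $\mathcal G$ be the two-class model and $G=(1-\rho)\delta_0+\rho\delta_b$, where $\rho\in(0,1)$ and $\omega>0$ are fixed and
$$|b|=\frac{\omega}{\sqrt{\log(N/n)}}.$$
Put $\omega_*=\sqrt{\pi^2+\ell^2}$, with $\ell$ as in (1).

(a) If $\omega>\omega_*$, the power of ZCB with $K=\log N$ and $\iota=1/\log N$ tends to $\psi_{\rm oracle}$.

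(b) If $\omega<\omega_*$ and $|\ell|\le\pi$, every sequence of valid tests has power at most $\psi_{\rm RCT}+o(1)$.

The condition $|\ell|\le\pi$ covers $0.042\le\rho\le0.958$. When half of the ECs are biased, the threshold is $|b|=\pi/\sqrt{\log(N/n)}$. On both sides of it, the total variation distance between a biased and an unbiased outcome tends to zero. The oracle gain in (a) is thus obtained where no screening rule can asymptotically recognize a biased patient.

The next result shows that the bias model must be restricted.

**Proposition 4.2.** In the same trial setting, fix $G$ and suppose that $\mathcal G$ contains $G*(\tfrac23\delta_0+\tfrac13\delta_s)$ for all small $|s|$. Then every sequence of valid tests has power at most $\psi_{\rm RCT}+o(1)$.

This applies at every $G$ if the number of classes is unlimited. It also applies at $G=\delta_0$ in the two-class model. ECs that look perfectly exchangeable may hide a bias too small to leave a visible zero.

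## 5 Discussion

The premise that some ECs are unbiased can deliver oracle power without any EC being selected. Under an additive model, the external sample determines the bias law up to locally isolated alternatives, and a few randomized controls choose among them.

There are three limitations. First, validity depends on Assumption 2.1, whereas the FRT is valid for arbitrary ECs. An empty $\hat{\mathcal G}$ rejects the assumption at level $3\iota$, but a nonempty set does not confirm it. Second, although validity is uniform, the rate in Theorem 3.1 is pointwise and requires light tails. Its constant can be very large for small biases, as Theorem 4.1 indicates. Third, our finite-sample corrections were chosen to keep the proofs short. They are conservative, and we have not evaluated the procedure numerically.

Sharper calibration, covariate-dependent bias laws, censored outcomes and the threshold for $|\ell|>\pi$ remain open.

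## Appendix A. Proofs

The constant $C$ may change from line to line. We write $\hat M(z)=N^{-1}\sum_{j\in\mathcal E}e^{zY_j}$. Where measurability is an issue, failure probabilities are outer probabilities.

### A.1 Proof of Theorem 2.4

Condition on $Y_j^\circ=y_j$ and fix a zero $\zeta$ of multiplicity $r+1$. The summands in the numerator of $T(\zeta)$ are independent and centered, because
$$\mathbb E\{(y+B)^re^{\zeta(y+B)}\}=\partial_z^r\{e^{zy}M_G(z)\}\big|_{z=\zeta}=0.$$
Put $w_j=(1+|y_j|)^{2r}e^{2ay_j}$ and $W=\sum_jw_j$. The ratio $(1+|y+B|)/(1+|y|)$ lies between $(1+|B|)^{-1}$ and $1+|B|$. Hence the squared numerator has expectation at most $WV_+$.

With $U_j=(1+|B_j|)^{2r}e^{-2aB_j}$, the squared denominator is at least
$$\sum_j\frac{w_j}{U_j}\ge\frac{W^2}{\sum_jw_jU_j}.$$
Its reciprocal therefore has expectation at most $V_-/W$. By Cauchy–Schwarz, $\mathbb E\,T(\zeta)\le\sqrt{V_+V_-}$.

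By Markov's inequality, (2) fails at $\zeta$ with probability at most $\iota/\{J(J+1)\}$. The $k$th distinct zero in order of modulus has $J\ge k$, so these probabilities sum to at most $\iota$. ∎

### A.2 Proof of Theorem 3.1

We need two lemmas. The first is a classical estimate of a logarithmic derivative.

**Lemma A.1.** Let $t_0$ be real and let $f$ be holomorphic on $|t-t_0|\le R$, with $|f(t)/f(t_0)|<e^A$ there for some $A>1$. Then
$$\int_{t_0-R/4}^{t_0+R/4}|f'/f|^{1/2}\,dt\le C_RA.$$

*Proof.* Let $t_k$ be the zeros of $f$ in $|t-t_0|\le R/2$, counted with multiplicity. By Jensen's formula there are at most $A/\log2$ of them. Lemma $\alpha$ in Section 3.9 of Titchmarsh (1986) states that $|f'/f-\sum_k(t-t_k)^{-1}|\le CA/R$ on $|t-t_0|\le R/4$, with an absolute constant $C$. Use subadditivity of the square root and integrate. ∎

The second lemma is the main step.

**Lemma A.2.** Under the conditions of Theorem 3.1, for almost every $\theta$ there are finitely many zeros $\zeta_1,\dots,\zeta_p$ of $M(\theta,\cdot)$ such that:

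(a) each $\zeta_l$ extends to a real-analytic branch of zeros $\zeta_l(\theta')$ with constant multiplicity near $\theta$;

(b) $M_P(\zeta_l)\ne0$ for each $l$;

(c) the map $\theta'\mapsto(\zeta_l(\theta'))_{l\le p}$ has an injective derivative at $\theta$.

*Proof.* We repeatedly use that a real-analytic function on a connected open set either vanishes identically or is nonzero almost everywhere. For $v\in\mathbb R^d$, let $\partial_v$ be the derivative in $\theta$ along $v$, and put $F_v(z)=\partial_vM(\theta,z)/M(\theta,z)$.

*Step 1: for almost every $\theta$, all zeros satisfy (a).* Take a ball of parameters and a circle $|z|=R$ on which $M$ does not vanish for any parameter in the ball. The power sums of the enclosed zeros,
$$S_k(\theta)=\frac1{2\pi i}\oint z^k\,\frac{\partial_zM}{M}\,dz,$$
are real-analytic, and $S_0$ is constant. By its Vandermonde factorization, the Hankel matrix $(S_{j+k})_{0\le j,k<S_0}$ has rank equal to the number of distinct enclosed zeros. This number therefore takes its maximal value almost everywhere in the ball.

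At a point where it is maximal, surround the distinct zeros by small disjoint circles. By Rouché's theorem, each circle retains its total multiplicity $m$ at nearby parameters. By maximality, it still contains just one distinct zero. That zero equals $(2\pi im)^{-1}\oint z\,\partial_zM/M\,dz$ over the small circle, so it is real-analytic. For each integer $R_0$, countably many such balls with $R>R_0$ cover $\Theta$. This proves the claim.

Near such a zero, $M(\theta',z)$ is $\{z-\zeta(\theta')\}^m$ times a nonvanishing factor. The principal part of $F_v$ there is $-m\,\partial_v\zeta/(z-\zeta)$. Thus
$$\partial_v\zeta=0\text{ for every zero }\zeta\quad\Longrightarrow\quad F_v\text{ is entire.}\tag{5}$$

*Step 2: for almost every $\theta$, each zero shared with $M_P$ has a constant branch.* The function $M_P$ has countably many zeros. For each such zero $\zeta$, the function $M(\cdot,\zeta)$ is either nonzero almost everywhere or identically zero. In the second case the branch through $\zeta$ is constant.

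*Step 3: for almost every $\theta$, each entire $F_v$ is a polynomial of degree at most four.* Work on a cube $W\subset\Theta$ that is small relative to a neighborhood in Assumption 2.2(ii). Consider a segment across $W$ parallel to the $k$th axis, with midpoint $\theta^c$. For $|z|=R\ge1$ with $M(\theta^c,z)\ne0$, apply Lemma A.1 to $M(\cdot,z)$ along this segment, with
$$A=C(1+R^2)-\log|M(\theta^c,z)|+2.$$
The average of $\log|M(\theta^c,z)|$ over $|z|=R$ is at least $\log|M(\theta^c,0)|=0$. Hence the average of $A$ is at most $CR^2$. Integrating over the remaining coordinates gives
$$\int_WI_R(\theta)\,d\theta\le CR^2,\qquad I_R(\theta)=\sum_{k=1}^d\frac1{2\pi}\int_0^{2\pi}\Big|\frac{\partial_{\theta_k}M}{M}(\theta,Re^{i\phi})\Big|^{1/2}d\phi.$$
By Fatou's lemma along integer $R$, $\liminf R^{-2}I_R(\theta)<\infty$ for almost every $\theta$.

If $F_v$ is entire, then $|F_v|^{1/2}$ is subharmonic. The Poisson bound gives $\max_{|z|\le R/2}|F_v|^{1/2}\le3|v|^{1/2}I_R(\theta)$. Thus $\max_{|z|\le R/2}|F_v|=O(R^4)$ along a sequence $R\to\infty$, and Cauchy's estimates prove the claim.

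Let $\kappa_r(\theta)$ be the cumulants of $G_\theta$. Near zero, $F_v(z)=\sum_r\partial_v\kappa_r\,z^r/r!$. For almost every $\theta$ we have therefore shown that
$$F_v\text{ is entire}\quad\Longrightarrow\quad\partial_v\kappa_r=0\text{ for all }r\ge5.\tag{6}$$

*Step 4: for almost every $\theta$, the gradients $\nabla\kappa_r$, $r\ge5$, span $\mathbb R^d$.* By analyticity, it suffices to find one such point. Suppose instead that their maximal rank is $d'<d$, attained at $\theta_0$. Choose $d'$ gradients that are independent at $\theta_0$. Nearby they remain independent and, by maximality, span all the others. The implicit function theorem then gives a nonconstant smooth curve $\theta_t$ through $\theta_0$ along which every $\kappa_r$ with $r\ge5$ is constant. Consequently,
$$M(\theta_t,z)=M(\theta_0,z)\exp(a_1z+a_2z^2+a_3z^3+a_4z^4)$$
for all $z$, with real coefficients that depend continuously on $t$.

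Both laws have an atom. By Wiener's theorem, the long-run average of the squared modulus of a characteristic function is the sum of the squared atom masses. So neither characteristic function tends to zero at infinity. Both are bounded by one, and their moduli at frequency $u$ differ by the factor $\exp(-a_2u^2+a_4u^4)$. This forces $a_2=a_4=0$.

For real $x$, both MGFs lie between a positive constant and $\exp\{C(1+x^2)\}$, which forces $a_3=0$. Thus $G_{\theta_t}$ is $G_{\theta_0}$ translated by $a_1(t)$. Since $G_{\theta_t}$ has an atom at zero, $-a_1(t)$ is an atom of $G_{\theta_0}$. A continuous function on an interval with countable range is constant, so $a_1\equiv0$. This contradicts the injectivity of $\theta\mapsto G_\theta$.

*Conclusion.* Take $\theta$ outside the null sets above. By (5), (6) and Step 4, each $v\ne0$ has $\partial_v\zeta\ne0$ for some zero $\zeta$. By Step 2, this zero satisfies (b). Since $d$ is finite, finitely many such zeros give (c). ∎

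*Proof of Theorem 3.1.* Fix $\theta$ as in Lemma A.2, and let $r_l+1$ be the multiplicity of $\zeta_l$. By (b), the derivative $M_Q^{(r_l)}$ has a simple zero at $\zeta_l$. Together with (c), this gives a bounded neighborhood $U$ of $\theta$ on which
$$|\theta'-\theta|\le C\max_l|\zeta_l(\theta')-\zeta_l|\le C\max_l\big|M_Q^{(r_l)}\{\zeta_l(\theta')\}\big|.\tag{7}$$
After shrinking $U$, all $|\zeta_l(\theta')|$ are bounded by some $R$. The constants $c_{G_{\theta'}}\{\zeta_l(\theta')\}$ are also bounded, by Assumption 2.2(ii) and Jensen's formula.

We have $\mathbb E|\hat M(z)-M_Q(z)|^2\le M_Q(2\operatorname{Re}z)/N$. Cauchy's formula on $|z|=R+1$ gives
$$\mathbb E\sup_{|z|\le R}\big|\hat M^{(r_l)}(z)-M_Q^{(r_l)}(z)\big|\le C/\sqrt N.$$
The squared denominator of $T\{\zeta_l(\theta')\}$ is at most $\sum_je^{2(r_l+R)|Y_j|}$, which has expectation at most $CN$. By Markov's inequality and (7), with probability at least $1-\eta/2$, every $\theta'\in U$ that passes (2) satisfies $|\theta'-\theta|\le C/(\iota\sqrt N)$.

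It remains to show that $\hat{\mathcal G}$ lies in the image of $U$. Suppose $\|P*G_k-Q\|\to0$ for a sequence $G_k\in\mathcal G$. Then $(G_k)$ is tight, and each limit point $G'$ satisfies $P*G'=P*G$. The characteristic function of $P$ has isolated zeros, so $G'=G$. By Assumption 2.2, there is therefore $\epsilon>0$ such that $\|P*G'-Q\|\le4\epsilon$ implies $G'=G_{\theta'}$ with $\theta'\in U$.

If $\min(n_0,N)\ge C\log(2/\iota)$ with $C$ large, the DKW inequality shows that $\epsilon_N$, $\epsilon_{n_0}$, $\|\hat P-P\|$ and $\|\hat Q-Q\|$ are all at most $\epsilon$ with probability at least $1-\eta/2$. On this event, $\|P*G'-Q\|\le4\epsilon$ for all $G'\in\hat{\mathcal G}$. ∎

### A.3 Proof of Theorem 3.2

Let $G$ be the true bias law. By (3), it suffices to show that $\mathbb P(L_G>\tau_{\mathcal T})\le\alpha-3\iota$. We may assume $N\,G(|B|>K)\le\iota$, since otherwise $L_G=-\infty$.

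Let $Z_i$ and $Z_j$ be $Y_i(0)$ and $Y_j^\circ$ clipped to $[-2K,2K]$, with common mean $\bar\mu$ and variance $\bar\sigma^2$. We exclude the following events.

1. Some $|B_j|$ exceeds $K$. This has probability at most $\iota$.
2. $\max_{\mathcal T}|Y_i(0)|>\max_{\mathcal E}|Y_j^\circ|$. By exchangeability, this has probability at most $n_1/(n_1+N)$.
3. The sample mean of $Z_j+B_j$ differs from $\bar\mu+\beta_G$ by more than $H_G/\sqrt{N\iota}$, or their sample variance differs from $\bar\sigma^2+\operatorname{Var}_G(B)$ by more than $H_G^2/\sqrt{N\iota}$. The fourth central moment of $Z_j+B_j$ is at most $H_G^4$. The two statistics thus have variances at most $H_G^2/N$ and $H_G^4/N$, and the probability is at most $2\iota$.
4. $\bar Z_{\mathcal T}-\bar\mu>\xi_{\alpha'}\bar\sigma/\sqrt{n_1}+2K/(\iota^{3/2}n_1)$.

For the last event, note that $\mathbb E|Z-\bar\mu|^3\le4K\bar\sigma^2$. If $\bar\sigma\sqrt{n_1}\ge2K/\iota$, the Berry–Esseen inequality with constant $1/2$ (Shevtsova, 2011) bounds its probability by $\alpha'+\iota$. Otherwise Chebyshev's inequality bounds it by $\iota$. The four probabilities sum to at most $\alpha-3\iota$.

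Suppose none of these events occurs and $L_G>-\infty$. Then all $|Y_j|\le K$, so $|Y_j^\circ|\le2K$ on $\mathcal E$ and $|Y_i(0)|\le2K$ on $\mathcal T$. Clipping changes none of these values. Hence $\bar\sigma\le\hat s_G$ and $\bar\mu\le\bar Y_{\mathcal E}-\beta_G+H_G/\sqrt{N\iota}$. It follows that $\tau_{\mathcal T}=\bar Y_{\mathcal T}-\bar Z_{\mathcal T}\ge L_G$. ∎

### A.4 Proof of Theorem 3.3

By (3), $\hat{\mathcal G}$ is nonempty with probability tending to one. By Theorem 3.1, uniformly over $G'\in\hat{\mathcal G}$,
$$\beta_{G'}-\beta_G=O_{\mathbb P}(\log N/\sqrt N),\qquad H_{G'}=O_{\mathbb P}(\log N),\qquad\hat s_{G'}=\sigma+o_{\mathbb P}(1).$$
Exponential Markov bounds give $N\,Q(|Y|>\log N)=O(1/N)$ and $N\,G'(|B|>\log N)=O(1/N)$, uniformly for $G'$ near $G$. So all the $L_{G'}$ are finite with probability tending to one.

Finally, $\alpha'\to\alpha$ and $\bar Y_{\mathcal E}=\mu+\beta_G+O_{\mathbb P}(N^{-1/2})$. The last two terms of $L_{G'}$ are $O_{\mathbb P}(\log^{3/2}N/\sqrt N)$ and $O(\log^{5/2}N/n_1)$. All these errors contribute $o_{\mathbb P}(n_1^{-1/2})$. ∎

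### A.5 Proof of Theorem 4.1(a)

We first bound the error in $\beta_{G'}$ over $\hat{\mathcal G}$. By reflection we may take $b>0$. Note that $b\asymp(\log n)^{-1/2}$. Write $\zeta=a+iu=(\ell+i\pi)/b$, and use primes for the quantities attached to a candidate $G'$.

By the DKW inequality, with probability tending to one every $G'\in\hat{\mathcal G}$ has $\|P*G'-Q\|\le n^{-1/3}$. The functions $ye^{-y^2/2}$ and $(y^2-\frac12)e^{-y^2/2}$ have bounded variation. Their expectations under $\mathcal N(x,1)$ are constant multiples of $xe^{-x^2/4}$ and $x^2e^{-x^2/4}$. Hence
$$\rho'b'^ke^{-b'^2/4}=\rho b^ke^{-b^2/4}+O(n^{-1/3}),\qquad k=1,2.$$
Taking the ratio gives $b'=b+O(n^{-1/3}/b)$, and then $\rho'=\rho+O(n^{-1/3}/b^2)$. In particular, $|\zeta'-\zeta|\le b/2$ for large $n$.

The zero $\zeta'$ is simple, with $J=2$ and $V_\pm=1-\rho'+\rho'e^{\pm2\ell'}$. So (2) implies
$$|\hat M(\zeta')|\le C\iota^{-1}N^{-1/2}\hat M(2\operatorname{Re}\zeta')^{1/2}.$$
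On $|z-\zeta|\le b$ we have $M_Q(2\operatorname{Re}z)\le Ce^{2a^2}$, because $ab=\ell$. Convexity gives
$$\hat M(2\operatorname{Re}\zeta')\le\hat M(2a-b)+\hat M(2a+b)=O_{\mathbb P}(e^{2a^2}).$$
Cauchy's formula gives $\sup_{|z-\zeta|\le b/2}|\hat M-M_Q|=O_{\mathbb P}(N^{-1/2}e^{a^2})$. On the other hand,
$$|M_Q(\zeta')|=(1-\rho)\,|e^{\zeta'^2/2}|\,|1-e^{b(\zeta'-\zeta)}|\ge C^{-1}e^{(a^2-u^2)/2}\,b\,|\zeta'-\zeta|.$$
Combining these bounds, uniformly over $\hat{\mathcal G}$,
$$|\zeta'-\zeta|=O_{\mathbb P}\big(\iota^{-1}b^{-1}N^{-1/2}e^{|\zeta|^2/2}\big).$$
Since $e^{|\zeta|^2}=(N/n)^{\omega_*^2/\omega^2}$ and $\omega>\omega_*$, this is $o_{\mathbb P}(n^{-1/2})$.

The maps $b'=\pi/\operatorname{Im}\zeta'$ and $\ell'=b'\operatorname{Re}\zeta'$ have bounded derivatives on the disc considered. Therefore $\beta_{G'}-\beta_G=o_{\mathbb P}(n^{-1/2})$. The remaining estimates in Section A.4 apply unchanged and give (4) with $\mu=0$ and $\sigma=1$. Thus $\mathbb P(L>0)\to\psi_{\rm oracle}$. ∎

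### A.6 Proof of Theorem 4.1(b)

Let $\varphi$ be the standard normal density and $d_H(f,g)=\|\sqrt f-\sqrt g\|_2$. If $g$ is a density, normalizing a nonnegative $f$ at most doubles $d_H(f,g)$.

**Lemma A.3.** Under the conditions of Theorem 4.1(b), let $t=O(n^{-1/2})$. There are a compactly supported $P'$ and a two-class $G'$ such that
$$d_H^2\{P',\mathcal N(-t,1)\}=o(1/n),\qquad d_H^2(P'*G',Q)=o(1/N).$$

*Proof.* Since $t$ may have either sign, reflection allows us to take $b>0$. Put $s=t/\rho$, $b'=b+s$ and $G'=(1-\rho)\delta_0+\rho\delta_{b'}$. In this proof, set $a=\ell/b'$ and $u=\pi/b'$, so that $|a|\le u$. Let $q$ be the density of $Q$.

*Step 1: two exact signed solutions.* Define
$$F(z)=\frac{M_G(z)}{M_{G'}(z)}-1=R(z)(e^{-sz}-1),\qquad R(z)=\frac1{1+e^{\ell-b'z}}.$$
The poles of $R$ are $z_k=a+(2k+1)ui$, each with residue $1/b'$. Let
$$D_\pm(y)=\frac1{2\pi i}\int_{\operatorname{Re}z=x}e^{z^2/2-zy}F(z)\,dz,$$
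with any $x>a$ for $D_+$ and any $x<a$ for $D_-$. These functions are real. The same integral with $F$ replaced by $1$ or by $z$ equals $\varphi(y)$ or $y\varphi(y)$, respectively. Convolution with $G'$ multiplies the integrand by $M_{G'}$, so
$$(\varphi+D_\pm)*G'=q.\tag{8}$$
The residue theorem gives
$$\Delta(y):=D_+(y)-D_-(y)=\frac1{b'}\sum_k(e^{-sz_k}-1)e^{z_k^2/2-z_ky}.$$
The two poles nearest the real axis dominate the sum of the absolute values, and
$$|\Delta(y)|\le C|t|\,b^{-2}\varphi(y)\exp\big[\{(y-a)^2-u^2\}/2\big].\tag{9}$$

*Step 2: approximation by a location shift.* If $|\operatorname{Re}z-a|\ge1$, then $|R(z)|\le C/b$. If $|z|\le1/b'$, then $|R(z)-\rho|\le Cb|z|$. Hence $|R(z)-\rho|\le Cb(1+|z|)^2$ whenever $|\operatorname{Re}z-a|\ge1$. If also $|s\operatorname{Re}z|\le1$, it follows that
$$|F(z)+tz|\le C|t|\,b\,(1+|z|)^3.$$
Let $D_*=D_+$ on $[a,\infty)$ and $D_*=D_-$ elsewhere. Integrating along $x=y+1$ and $x=y-1$, respectively, gives
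$$|D_*(y)+ty\varphi(y)|\le C|t|\,b\,(1+|y|)^3\varphi(y),\qquad|y|\le\log n.\tag{10}$$

*Step 3: joining the solutions at $2a$.* Let $D=D_+$ on $[2a,\infty)$ and $D=D_-$ elsewhere, and put
$$\tilde p=(\varphi+D)\,\mathbb I(|y|\le\log n).$$
The functions $D$ and $D_*$ differ only on the interval $I$ between $a$ and $2a$, where the difference is $\pm\Delta$. On $I$ we have $|y-a|\le|a|\le u$. By (9) and (10), $|D|\le\varphi/2$ on $|y|\le\log n$ for large $n$, so $\tilde p\ge0$.

The convex function $(y-a)^2-y^2/2$ is nonpositive at both endpoints of $I$. Therefore (9) gives
$$\int_I\Delta^2/\varphi\le Ct^2b^{-5}e^{-u^2}=o(1/n).$$
On $|y|\le\log n$ we have $\varphi(y+t)=\varphi(y)\{1-ty+O(t^2(1+y^2))\}$. The Gaussian mass outside this range is smaller than any power of $1/n$. With (10) and $b\to0$, these facts give $d_H^2\{\tilde p,\varphi(\cdot+t)\}=o(1/n)$.

By (8), on $|y|\le\log n-1$ the function $\tilde p*G'-q$ vanishes except for $y\in[2a,2a+b')$, where it equals $-\rho\Delta(y-b')$. Use (9), $q\ge(1-\rho)\varphi$ and $ab'=\ell$ on this interval, and Gaussian tail bounds for $|y|>\log n-1$. This gives
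$$d_H^2(\tilde p*G',q)\le Ct^2b^{-3}e^{-a^2-u^2}+o(1/N).$$
Now $a^2+u^2=(\omega_*^2/\omega^2)\log(N/n)+o(1)$ and $\omega<\omega_*$, so the right side is $o(1/N)$. Take $P'$ to be the normalization of $\tilde p$. ∎

*Proof of Theorem 4.1(b).* Apply Lemma A.3 with $t=-\lambda h/\sqrt n$. The sharp null with laws $(P',G')$ is within $o(1)$ in total variation of the following model: all trial outcomes are $\mathcal N(\lambda h/\sqrt n,1)$, and the ECs have law $Q$. A valid test rejects with probability at most $\alpha+o(1)$ in this model.

The alternative has the same external law. It differs only by a shift of the Gaussian trial outcomes, whose squared length is
$$\frac{h^2}{n}\{n_1(1-\lambda)^2+n_0\lambda^2\}\to h^2\lambda(1-\lambda).$$
The Neyman–Pearson lemma completes the proof. ∎

### A.7 Proof of Proposition 4.2

Let $t=-\lambda h/\sqrt n$ and $s=3t$, and define
$$g(y)=\frac32\sum_{k\ge0}\Big(-\frac12\Big)^k\varphi(y-ks).$$
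The sum telescopes to give $g*(\tfrac23\delta_0+\tfrac13\delta_s)=\varphi$. Expanding term by term,
$$g(y)=\varphi(y)\{1-ty+O(t^2(1+y^2))\},\qquad|y|\le\log n.$$
In particular, $g$ is positive on this range for large $n$. Splitting the sum at $k|s|=\frac12\log n$ shows that $\int_{|y|>\log n}|g|$ is smaller than any power of $1/n$.

Let $P'$ be the normalized restriction of $g$ to $|y|\le\log n$, and let $G'=G*(\tfrac23\delta_0+\tfrac13\delta_s)\in\mathcal G$. This pair satisfies both distance bounds of Lemma A.3. The argument at the end of Section A.6 now applies. ∎
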